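# The Minimax Stationarity Floor for Optimization with an Approximate Landing Map and Tangent Co-Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

On a data-defined manifold, an optimizer often has only a learned landing map and a learned tangent co-metric. Suppose these have uniform errors $\delta_R$ and $\delta_G$ on a tube of radius $r$ and are uncontrolled outside it. Normalize the reach and the smoothness of the objective, and let $\delta_R/r$ and $\delta_G$ lie below small absolute constants. The existing analysis of carré-du-champ Riemannian gradient descent (CDC-RGD) then guarantees an intrinsic gradient of order $(\delta_G+\delta_R/r)^{1/2}$. We prove that, for every query budget $N$ above a polynomial threshold, the best worst-case accuracy of any randomized method in intrinsic dimension $d$ is
$$\delta_R+\min\Big\{\delta_G,\ \frac{\delta_R}{r},\ \sqrt{\delta_R}\Big(1+\frac d{\log N}\Big)^{1/4}\Big\}$$
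up to absolute constants. For accuracies $\epsilon$ above a constant multiple of $\delta_R+\min\{\delta_G,\delta_R/r\}$, a deterministic Jacobian-free method also lowers the query count per unit objective gap from $1/(r\epsilon^2)$ to $1/\epsilon^2+1/(\epsilon\sqrt r)$. For small $\epsilon$ and $r\le\epsilon^2$, this count is optimal among dimension-free bounds.

## 1 Introduction

When a feasible manifold $\mathcal M$ is known through samples, its closest-point map and tangent projectors must be replaced by estimates. The CDC-RGD manuscript [1] uses a denoiser $R$ for the former and a carré-du-champ field $G$ for the latter, and iterates
$$x_{k+1}=R\big(x_k-\eta G(x_k)\nabla f(x_k)\big).\tag{1}$$
Its main theorem bounds the mean squared intrinsic gradient by $O(\Delta/(\eta N)+\delta_R/\eta+\delta_G)$, where $\Delta$ is the initial objective gap. The step size $\eta$ must be smaller than the radius $r$ of the tube on which the estimates are valid. A thin tube therefore harms both speed and final accuracy. Thin tubes matter because a denoiser is trained only near the data.

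We determine which of these losses are forced by the errors themselves. The table uses the normalization and small-error conditions of Section 2 and omits absolute constants. The quantity $\Phi_N$ is the expression in the abstract.

| Result | Floor for the gradient norm | Queries |
|---|---|---|
| [1, Theorem 1] | $(\delta_G+\delta_R/r)^{1/2}$ | $\Delta/(r\epsilon^2)$ |
| Proposition 1, same update | $\delta_G+\delta_R/r$ | $\Delta/(r\epsilon^2)$ |
| Theorem 2, deterministic | $\delta_R+\min\{\delta_G,\delta_R/r\}$ | $\Delta/\epsilon^2+\Delta/(\epsilon\sqrt r)$ |
| Theorem 1, randomized | $\Phi_N$, optimal | any $N\gtrsim(d^3+\Delta/\delta_R^2)^2$ |

We contribute: (i) matching upper and lower bounds on the floor, jointly in $\delta_R,\delta_G,r,d,N$; (ii) a method that takes steps as long as order $\sqrt r$ in a tube of radius $r$, with a matching query lower bound for thin tubes; (iii) a proof that a co-metric is necessary to beat $\delta_R/r$ in high ambient dimension; and (iv) a squared error term for (1) under the hypotheses of [1]. No result assumes anything about derivatives of $R$ or $G$.

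## 2 Problem and tube geometry

Let $\mathcal M\subset\mathbb R^D$ be a compact $C^2$ submanifold without boundary, with dimension $1\le d<D$ and reach at least $\tau$. Write $\pi$ for the closest-point map, $P_p$ for the tangent projector, and $T_\rho=\{x:\operatorname{dist}(x,\mathcal M)\le\rho\}$. We use three published facts.

- **(F1)** The reach is at least $\tau$ if and only if $\|(I-P_p)(q-p)\|\le\|q-p\|^2/(2\tau)$ for all $p,q\in\mathcal M$ [5, Theorem 4.18].
- **(F2)** For $\rho<\tau$, the map $\pi$ is $\tau/(\tau-\rho)$-Lipschitz on $T_\rho$. Also $\pi(p+w)=p$ if $w$ is normal at $p$ and $\|w\|<\tau$ [5, Theorem 4.8].
- **(F3)** $\|P_p-P_q\|\le\|p-q\|/\tau$ for $p,q\in\mathcal M$ [6].

On $T_r$, where $r<\tau$, the objective has an $L$-Lipschitz gradient bounded by $C$. The field $G$ is positive semidefinite with $\|G\|\le1$, and
$$\|R(y)-\pi(y)\|\le\delta_R,\qquad\|G(y)-P_{\pi(y)}\|\le\delta_G\qquad(y\in T_r).\tag{2}$$
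Put $g(p)=P_p\nabla f(p)$, $f_*=\min_{\mathcal M}f$ and $\Lambda=L+C/\tau$.

**Lemma 1.** Let $p,q\in\mathcal M$.

(a) $\|g(p)-g(q)\|\le\Lambda\|p-q\|$.

(b) If $\|q-p\|\le\tau/2$, then $f(q)\le f(p)+\langle g(p),q-p\rangle+\Lambda\|q-p\|^2$.

(c) If $\tau=1$ and $\|w\|\le1/2$, then
$$\|\pi(p+w)-p\|\le2\|P_pw\|,\qquad\|\pi(p+w)-p-P_pw\|\le3\|w\|\,\|P_pw\|.$$

*Proof.* Part (a) follows from (F3).

For (b), the curve $t\mapsto\pi(p+t(q-p))$ is $\frac43\|q-p\|$-Lipschitz on $[0,1]$ by (F2). Integrating along it gives $f(q)-f(p)-\langle\nabla f(p),q-p\rangle\le L\|q-p\|^2$. Fact (F1) bounds the contribution of the normal part of $\nabla f(p)$.

For (c), let $q=\pi(p+w)$. Since $p=\pi(p+w-P_pw)$, (F2) gives the first bound. The normal part of $q-p-P_pw$ has norm at most $2\|P_pw\|^2$ by (F1). Its tangential part is $(P_p-P_q)(q-p-w)$, of norm at most $2\|P_pw\|\|w\|$. The two parts are orthogonal. ∎

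**Normalization.** Measure lengths in units of $\min\{\tau,C/L\}$, and $f$ in units of $C\min\{\tau,C/L\}$. We may then take $\tau=C=L=1$ and $\Lambda=2$, and shrink the tube so that $r\le1/2$. Except in Proposition 1, we use these units and assume
$$0<r\le\tfrac12,\qquad0<\delta_R\le\kappa^2r,\qquad0\le\delta_G\le10^{-3},\qquad\Delta\ge1,\qquad\text{where }\kappa=10^{-4}.\tag{3}$$
The letters $c,K$ denote positive absolute constants that may change between occurrences. In proofs, $\delta=\delta_R$. We often use $\big\|u/\|u\|-w/\|w\|\big\|\le2\|u-w\|/\|w\|$.

**Query model.** An instance consists of $(\mathcal M,f,R,G)$ as above and a start $x_0\in T_{\delta_R}$ with $f(\pi(x_0))-f_*\le\Delta$. An algorithm knows $x_0$, $d$ and the parameters in (3). It makes at most $N$ adaptive queries, where $N\ge2$. A query at $y\in\mathbb R^D$ returns $R(y),G(y),f(y),\nabla f(y)$, with no guarantee outside $T_r$.

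An *$\epsilon$-solution* is a point $x\in T_{r/100}$ with $\|g(\pi(x))\|\le\epsilon$. Our algorithms achieve the stronger feasibility $x\in T_{\delta_R}$.

## 3 Method

### 3.1 Secant walks

Fix $\epsilon\le1$ and put $\bar\lambda=\kappa\min\{\epsilon,\sqrt r\}$. A round starting at $x$ has four steps.

1. Compute an estimate $v$ of $g(\pi(x))$. If $\|v\|\le\epsilon/2$, return $x$.
2. Choose a unit direction $e_0$ and a first step length $\lambda_0\le\bar\lambda$.
3. From $z_0=x$, iterate
$$z_{j+1}=R(z_j+\lambda_je_j),\qquad e_{j+1}=\frac{z_{j+1}-z_j}{\|z_{j+1}-z_j\|},\qquad\lambda_{j+1}=\min\{2\lambda_j,\bar\lambda\}.$$
4. At the first $J$ with $\ell:=\sum_{j<J}\lambda_j\ge\kappa\epsilon$, set $x^+=z_J$.

Each secant is tangent enough to permit a step twice as long, until curvature limits the length to order $\sqrt r$. The next two subsections give alternative choices of $v,e_0,\lambda_0$.

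### 3.2 Tangent filtering

For $\|w\|\le1$, define
$$F_x(w)=\frac{R(x+\kappa rw)-x}{\kappa r}\quad\text{if }\delta_R/r\le\kappa^2\epsilon,\qquad F_x(w)=G(x)w\quad\text{otherwise}.$$
Take $v=F_x(\nabla f(x))$. Let $e_0$ be the normalization of $F_x(-v/\|v\|)$, and let $\lambda_0=\kappa\min\{\epsilon,r/\epsilon\}$. The second application of the filter reduces the normal leakage of the direction.

### 3.3 Chart fitting

Here $G$ only selects coordinates. Let the columns of $U\in\mathbb R^{D\times d}$ be orthonormal top eigenvectors of $G(x)$, and put $Q=UU^\top$.

To reach a coordinate $u\in\mathbb R^d$, let $u_j$ move from $u_0=0$ to $u$ in $\lceil2\|u\|/r\rceil$ equal steps, and then remain at $u$ for $\lceil\log_8(r/\delta_R)\rceil$ steps. Starting from $z_0=x$, iterate
$$z_{j+1}=R\big(x+Uu_{j+1}+(I-Q)(z_j-x)\big),\tag{4}$$
and call the endpoint $\hat\psi(u)$. Resetting the coordinates at each step prevents landing errors from accumulating.

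Given $m$, put $s=\min\{1,\sqrt{(\log m)/d}\}$ and $t=\sqrt{\delta_R/s}$. Draw fresh independent uniform unit vectors $\xi_1,\dots,\xi_m\in\mathbb R^d$ and solve the linear program
$$\hat b\in\arg\min_b\max_i|Z_i-\langle b,\xi_i\rangle|,\qquad Z_i=\frac{\langle\nabla f(x),\hat\psi(t\xi_i)-\hat\psi(-t\xi_i)\rangle}{2t}.\tag{5}$$
Take $v=U\hat b$, $e_0=-v/\|v\|$ and $\lambda_0=\kappa\min\{\epsilon,r\}$.

## 4 Inexact convergence analysis

Define
$$\Phi_N=\delta_R+\min\Big\{\delta_G,\ \frac{\delta_R}r,\ \sqrt{\delta_R}\Big(1+\frac d{\log N}\Big)^{1/4}\Big\}.\tag{6}$$

**Theorem 1 (Minimax stationarity floor).** Assume (3), and let $D>d\ge1$.

(a) If $N\ge K(d^3+\Delta/\delta_R^2)^2$, there is an $N$-query algorithm that, on every instance, returns a $K\Phi_N$-solution in $T_{\delta_R}$ with probability at least $1-N^{-1/2}$.

(b) For every $N\ge2$ and every randomized $N$-query algorithm, there is an instance on which it fails to return a $c\Phi_N$-solution with probability at least $1/8$. This holds even when $f$ is a known quadratic and $G$ takes values in orthogonal projectors.

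**Theorem 2 (Cost of a thin tube).** Assume (3).

(a) If $\kappa^{-2}\max\{\delta_R,\min\{\delta_G,\delta_R/r\}\}\le\epsilon\le1$, secant walks with tangent filtering deterministically return an $\epsilon$-solution in $T_{\delta_R}$ within
$$K\Big(\frac\Delta{\epsilon^2}+\frac\Delta{\epsilon\sqrt r}\Big)$$
queries.

(b) Let $\epsilon\le1/100$, $d=1$ and $D\ge2+\Delta/(\epsilon\sqrt r)$. Any algorithm that returns an $\epsilon$-solution with probability at least $7/8$ on every instance has $N\ge c\Delta/(\epsilon\sqrt r)$. This holds even when $f$ is a known linear function and $R,G$ are exact on $T_r$.

We prove the upper bounds here and the lower bounds in Section 5. The upper bounds rest on two lemmas, proved in Appendices A and B. In both, $x\in T_{\delta_R}$, $p=\pi(x)$ and $g=g(p)$.

**Lemma 2 (One round).** Let $\kappa^{-2}\delta_R\le\epsilon\le1$, and suppose
$$\|v-g\|\le(\|g\|+\epsilon)/100.\tag{7}$$
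If $\|v\|\le\epsilon/2$, then $\|g\|\le\epsilon$. Otherwise $\|g\|\ge\epsilon/3$, and $\hat g=g/\|g\|$ is within $2/25$ of $v/\|v\|$. In the latter case, suppose also that
$$\|e_0+\hat g\|\le\tfrac15,\qquad\delta_R/\kappa\le\lambda_0\le\bar\lambda,\qquad\lambda_0\|(I-P_p)e_0\|\le r/2.\tag{8}$$
Then every trial point lies in $T_r$, $x^+\in T_{\delta_R}$, and $f(\pi(x^+))\le f(p)-\kappa\epsilon^2/10$.

**Lemma 3 (Chart estimate).** If $m\ge Kd^3$ and $t\le1/100$, chart fitting uses $O(m/\delta_R)$ queries. With probability at least $1-m^{-2}$, it gives $\|v-g\|\le\|g\|/200+Kt$.

*Proof of Theorem 2(a).* The selected filter satisfies
$$\|F_x(w)-P_pw\|\le2\kappa\epsilon+6\kappa r\|P_pw\|\qquad(\|w\|\le1).\tag{9}$$
For the $G$-filter this holds because $\delta_G\le\kappa^2\epsilon$. For the $R$-filter, apply Lemma 1(c) to $x-p+\kappa rw$, which has norm at most $2\kappa r$ and tangential part $\kappa rP_pw$. The landing error and the offset $x-p$ add at most $2\delta/(\kappa r)\le2\kappa\epsilon$.

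Since $\|P_p\nabla f(x)-g\|\le\delta$, (9) gives $\|v-g\|\le3\kappa(\|g\|+\epsilon)$, which implies (7). If the round does not stop, (9) also gives
$$\|F_x(-v/\|v\|)+\hat g\|\le\tfrac2{25}+5\kappa\le\tfrac1{10}.$$
Hence $\|e_0+\hat g\|\le1/5$ and $\|(I-P_p)e_0\|\le4\kappa\epsilon+12\kappa r$. With $\lambda_0=\kappa\min\{\epsilon,r/\epsilon\}$, all of (8) follows.

By Lemma 2, there are at most $1+10\Delta/(\kappa\epsilon^2)$ rounds. Both $\bar\lambda/\lambda_0$ and $\kappa\epsilon/\bar\lambda$ equal $\max\{1,\epsilon/\sqrt r\}$. Thus the doubling steps and the full-length steps of a round together cost $O(1+\epsilon/\sqrt r)$ queries. ∎

*Proof of Theorem 1(a).* If the accuracy $\epsilon$ chosen below exceeds $1$, return $x_0$.

Suppose one of the first two terms attains the minimum in (6). Apply Theorem 2(a) with $\epsilon=\kappa^{-2}\Phi_N$. Since $\epsilon\ge\delta$ and $\sqrt r\ge\delta$, this costs $O(\Delta/\delta^2)\le N$ queries.

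Otherwise, use chart fitting with $m=\lceil\sqrt N\rceil$ and $\epsilon=K_1t$, where $K_1\ge\kappa^{-2}$ is a large absolute constant. Then $\sqrt\delta\le t\le2\Phi_N$, and $\epsilon\le1$ ensures $t\le1/100$. Conditionally on the earlier rounds being successful, Lemma 3 gives (7) with probability at least $1-m^{-2}$. The choices $e_0=-v/\|v\|$ and $\lambda_0=\kappa\min\{\epsilon,r\}$ then satisfy (8).

Run at most $1+10\Delta/(\kappa\epsilon^2)=O(\Delta/\delta)$ rounds. This number is at most $m$, so with probability at least $1-1/m$ every estimate satisfies (7) and the method returns an $\epsilon$-solution. Each secant walk has $O(1/r)$ steps. The total cost is $O(m\Delta/\delta^2)\le N$. ∎

For comparison, we record what the unmodified update achieves. This statement uses the original units and does not need (3).

**Proposition 1 (Squared errors for CDC-RGD).** Assume (2), $x_0\in\mathcal M$ and $\eta C+\delta_R<r$. As in [1], suppose the exact step $S(p)=\pi(p-\eta g(p))$ satisfies $f(S(p))\le f(p)-a\eta\|g(p)\|^2$ on $\mathcal M$ for some $a>0$. Let $L_\pi$ be a Lipschitz constant of $\pi$ on $T_r$, and put
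$$E=L_\pi\big[(1+L_\pi)\delta_R+L_\pi\eta(C\delta_G+L\delta_R)\big].$$
Then the iterates of (1) stay in $T_{\delta_R}$, and $p_k=\pi(x_k)$ satisfies
$$\frac1N\sum_{k<N}\|g(p_k)\|^2\le\frac{2(f(p_0)-f_*)}{a\eta N}+\Big(4+\frac{(1+2\Lambda\eta)^2}{a^2}+\frac{2\Lambda\eta}a\Big)\Big(\frac E\eta\Big)^2.$$

*Proof.* Feasibility follows by induction from (2). Following [1], the learned and exact trial points differ by at most $\delta_R+\eta(C\delta_G+L\delta_R)$. Landing and projecting give $\|p_{k+1}-S(p_k)\|\le E$.

If $E>\tau/2$, then $4(E/\eta)^2\ge C^2$ and the bound is trivial. Otherwise, $\|S(p)-p\|\le2\eta\|g(p)\|$, so Lemma 1(a,b) at $S(p_k)$ gives
$$f(p_{k+1})\le f(p_k)-a\eta\|g(p_k)\|^2+(1+2\Lambda\eta)\|g(p_k)\|E+\Lambda E^2.$$
Absorb the cross term into half of the descent term by Young's inequality, and sum over $k$. ∎

The error term in [1] is linear in the same quantity $E/\eta$. The update (1) can really stall at the level given by Proposition 1. Take the unit circle and a linear objective with unit gradient.

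- If $\eta\|g(x_0)\|\le\delta_R$ and $G$ is exact, $R$ may send the trial point back to $x_0$.
- If $\|g(x_0)\|\le\delta_G$ and $R$ is exact, $G(x_0)$ may be the projector onto $(\nabla f)^\perp$.

With $\eta<r$, the update is therefore limited by the larger of $\delta_G$ and $\delta_R/r$, whereas (6) involves the smaller.

## 5 Lower bounds

### 5.1 A hidden ripple: proof of Theorem 1(b)

We work in $\mathbb R^n$ with $n=d+1$. For larger $D$, precompose all maps with the orthogonal projection onto $\mathbb R^n$. The reference oracles are those of the sphere of radius $4$:
$$R_0(y)=\bar y:=4y/\|y\|,\qquad G_0(y)=I-\bar y\bar y^\top/16,$$
with the convention $\bar0=4\mathbf e_1$. The start is $x_0=4\mathbf e_1$.

**The manifold.** Let $\theta$ be one eighth of the minimum in (6), and suppose $\theta>0$. For independent uniform phases $\varphi_i\in[0,2\pi)$, put
$$H(x)=\frac{\theta^2}{4n}\sum_{i=1}^n\cos\Big(\frac{\sqrt n\,x_i}\theta+\varphi_i\Big),\qquad h=H-H(x_0).$$
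Then $|h|\le\theta^2/2$, $\|\nabla h\|\le\theta/4$ and $\|\nabla^2h\|\le1/4$.

Let $\mathcal M$ be the zero set of $\Psi(x)=(\|x\|^2-16)/8-h(x)$. It contains $x_0$. Every $p\in\mathcal M$ satisfies $\|p-\bar p\|\le2|h(p)|$ and $\|\nabla\Psi(p)\|\ge1/2$. Since $\|\nabla^2\Psi\|\le1/2$ everywhere, Taylor's formula gives $|\langle\nabla\Psi(p),q-p\rangle|\le\|q-p\|^2/4$ for $p,q\in\mathcal M$. By (F1), the reach is at least $1$.

Take $f(x)=\|x\|^2/16$. On $\mathcal M$ we have $f=1+h/2$, so the gap is below $1$ and $g(p)=\frac12P_p\nabla h(p)$.

**The oracles.** Let $y\in T_\rho$ with $\rho\le1/2$. Write $y=p+\lambda\nu$, where $p=\pi(y)$, $|\lambda|\le\rho$, and $\nu$ is the normalization of $\nabla\Psi(p)$. Then $\|\nu-\bar p/4\|\le\theta$. Comparing $y$ with $p+\lambda\bar p/4$, which has norm at least $3$, gives $\|\bar y-\bar p\|\le3\rho\theta$. Also $\|p-\bar p\|\le2|h(\bar y)|+\frac\theta2\|p-\bar y\|$. Consequently
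$$\|G_0(y)-P_p\|\le2\theta,\qquad\|p-\bar y\|\le4\rho\theta+3|h(\bar y)|.\tag{10}$$

Thus $G=G_0$ is admissible. Set $R(y)=\pi(y)$ if $y\in T_r$ and $\|\pi(y)-\bar y\|>\delta$, and set $R(y)=\bar y$ otherwise. This $R$ satisfies (2). Since $4r\theta\le\delta/2$, it agrees with $R_0$ whenever $|h(\bar y)|\le\delta/6$.

**Indistinguishability.** Fix the algorithm's random seed and run it with $(R_0,G_0)$. Its queries $y_1,\dots,y_N$ and output $y_*$ do not depend on the phases.

If $d\le\log N$, then $|h|\le\theta^2/2\le\delta/6$ everywhere. If $d>\log N$, then $\theta^4\le2\cdot8^{-4}\delta^2d/\log N$. Each $h(\bar y_i)$ is a sum of $n$ independent centered terms bounded by $\theta^2/(2n)$. Hoeffding's inequality gives
$$\mathbb P\Big(\max_i|h(\bar y_i)|>\delta/6\Big)\le2N\exp\Big(-\frac{n\delta^2}{18\theta^4}\Big)\le\frac1{20}.$$
In either case, the true run coincides with the reference run with probability at least $19/20$.

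**The output.** The coordinates of $\nabla h(\bar y_*)$ are independent and centered, with variance $\theta^2/(32n)$. Hence
$$Z=16\theta^{-2}\|G_0(y_*)\nabla h(\bar y_*)\|^2$$
lies in $[0,1]$ and has mean $d/(2n)\ge1/4$. It follows that $\mathbb P(Z\ge1/16)\ge1/5$.

If $y_*\in T_{r/100}$, then (10) gives $\|\pi(y_*)-\bar y_*\|\le\theta/40$. On the event $Z\ge1/16$, we obtain
$$2\|g(\pi(y_*))\|\ge\frac\theta{16}-\frac\theta{160}-\frac{\theta^2}2>\frac\theta{20}.$$
So the algorithm fails to return a $\theta/40$-solution with probability at least $1/5-1/20>1/8$. Averaging over the seed shows that some fixed choice of phases has this property.

**The additive term.** The spheres of radii $4$ and $4+\delta$ both admit the oracles $(R_0,G_0)$ and the start $x_0$. Take $f(x)=(x_1+x_1x_2)/40$.

Suppose one output is a $\delta/800$-solution for both spheres. Let $\omega$ be its direction, $P=I-\omega\omega^\top$ and $w=\omega_2\mathbf e_1+\omega_1\mathbf e_2$. Then $\|P(\mathbf e_1+\rho w)\|\le\delta/20$ for $\rho=4$ and $\rho=4+\delta$. Subtraction gives $\|Pw\|\le1/10$, and then $\|P\mathbf e_1\|\le1/2$. Thus $\omega_1^2\ge3/4$ and $\omega_2^2\le1/4$, so
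$$\|Pw\|\ge|\omega_1|\|P\mathbf e_2\|-|\omega_2|\|P\mathbf e_1\|\ge\tfrac34-\tfrac14,$$
a contradiction. The algorithm therefore fails on one of the spheres with probability at least $1/2$. Since $\max\{\theta/40,\delta/800\}\ge c\Phi_N$, the theorem follows. ∎

### 5.2 A hidden path: proof of Theorem 2(b)

Put $\rho=\Delta/(4\epsilon)\ge25$ and $J=\lfloor\rho/(12\sqrt r)\rfloor$. Let $\chi(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $|\chi'|\le2$ and $|\chi''|\le6$. For independent uniform signs $\sigma_1,\dots,\sigma_J$ and $z\in\mathbb R^2$, set
$$u(z)=\frac{\rho-z_1}{6\sqrt r},\qquad H_j(z)=2r\sigma_j\chi(u(z)-j+1),$$
$$\mathcal M=\{(z,H(z)):\|z\|=\rho\}\subset\mathbb R^{2+J}\subseteq\mathbb R^D.$$

At most one component of $H$ varies at a time, so $\|DH\|\le1/2$ and $\|D^2H\|\le1/3$. The point above $z'$ is within $\frac32\|z'-z\|^2/(2\rho)+\|z'-z\|^2/6$ of the tangent line above $z$. By (F1), the reach is at least $1$.

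Take $f=4\epsilon z_2$ and start above $z=(\rho,0)$, where $H=0$. The gap is $\Delta$. Let $R,G$ be exact on $T_r$ and zero elsewhere. If $z_1\ge\rho/2$, then $\|g\|\ge2\epsilon/\sqrt{5/4}>\epsilon$. If $z_1<\rho/2$, then $H(z)=2r\sigma$. Hence every $\epsilon$-solution carries all $J$ signs in its coordinates.

For a query $y$, let $k$ be the first index with $\operatorname{sign}(y_{2+k})\ne\sigma_k$, or $k=J$ if there is none; take $\operatorname{sign}(0)=1$. Reveal $\sigma_1,\dots,\sigma_k$ to the algorithm. This determines the oracle's reply. Indeed, after a mismatch at $k$, every point of $\mathcal M$ within distance $r$ of $y$ has $u(z)<k$, and that part of $\mathcal M$ depends only on the revealed signs.

Unrevealed signs remain independent and uniform, so each query reveals at most two new signs in expectation. Count the output as one more query. By Markov's inequality, the success probability is at most $2(N+1)/J$. Success with probability $7/8$ therefore requires $N\ge c\Delta/(\epsilon\sqrt r)$. ∎

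### 5.3 The co-metric cannot be dropped

**Proposition 2.** Assume (3), $d=1$ and $D\ge K(r/\delta_R)^2\log N$. Every $N$-query algorithm without access to $G$ fails, on some instance, to return a $\delta_R/(24r)$-solution with probability at least $1/2$.

*Proof.* Put $\theta=\delta/(12r)$ and draw a uniform orthonormal pair $u,w\perp\mathbf e_1$. Let $V$ be the plane spanned by $w$ and $\theta\mathbf e_1+\sqrt{1-\theta^2}\,u$. Let $\mathcal M$ be the unit circle in $V$ with center $w$. Take $x_0=0$ and $f(x)=x_1$. Set $R(y)=\pi(y)$ if $y\in T_r$ and $\|\pi(y)\|>\delta$, and set $R(y)=0$ otherwise.

Let $\Pi_V$ be the orthogonal projector onto $V$. For fixed $y$, the concentration inequality (13) of Appendix B gives $\|\Pi_Vy\|\le3\theta\|y\|$, except with probability $4e^{-c(D-1)\theta^2}$. If this holds and $y\in T_r$, then (F2) gives
$$\|\pi(y)\|=\|\pi(\Pi_Vy)-\pi(0)\|\le6\theta(\|\pi(y)\|+r),$$
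so $\|\pi(y)\|\le12\theta r=\delta$.

Apply this to the $N$ queries and the output of the run with $R\equiv0$. With probability at least $1/2$, the true run coincides with it, and the output either lies outside $T_r$ or projects within $\delta$ of $0$. At angle $\beta$ from the start, $\|g\|=\theta|\cos\beta|$, which exceeds $\theta/2$ at such projections. ∎

## 6 Consequences and limitations

**Size of the gain.** Fix $d$, and let $r=\delta_R^{3/4}$ and $\delta_G=\delta_R^{1/4}$ with $\delta_R\to0$. The bound of [1] gives a gradient norm of order $\delta_R^{1/8}$. The worst-case floor of (1) has order $\delta_R^{1/4}$. The optimal floor has order $\delta_R^{1/2}$ and is reached with polynomially many queries.

**Value of a crude co-metric.** If $\delta_R/r$ and $\delta_G$ are small fixed constants, Theorem 1 still gives accuracy $O(d^{1/4}\sqrt{\delta_R})$ at a polynomial query cost independent of $D$. Without $G$, Proposition 2 shows that even a sufficiently small constant accuracy can take $e^{\Omega(D)}$ queries.

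**Scope.** As in [1], the uniform bounds (2) are hypotheses, and we do not derive them from a training loss. The lower bounds use worst-case maps that may be discontinuous, so a particular denoiser may do better. The constants and the budget threshold in Theorem 1(a) are not optimized, and we report no experiments. The additive term $\delta_R$ in Theorem 1(b) uses a start that is only $\delta_R$-feasible. When $\delta_G\ge\delta_R$, the ripple construction alone proves the full bound with $x_0\in\mathcal M$.

## 7 Related work

The update (1), the error model (2) and the spectral truncation of $G$ come from [1]. Metric matching [4] is a way to learn $G$. Kharitenko et al. [2] assume that both a denoiser and its Jacobian are accurate. Their gradient bound is linear in the error for a continuous-time flow and of square-root order for the discrete method. Zhang et al. [3] analyze Jacobian-free projected steps with the exact denoiser, and our $R$-filter is a difference quotient of such a step. Point-cloud methods appear in [9, 10]. The term $\Delta/\epsilon^2$ in Theorem 2 is the rate of exact Riemannian gradient descent [8]. We know of no earlier matching bounds for the model (2).

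Several tools are borrowed. Secant prediction followed by correction is standard in numerical continuation [11]. The square-root relation between position error and tangent error is familiar from manifold estimation [12]. Hiding a perturbation beneath bounded oracle error by concentration is the method of [13, 14], and the scale $\sqrt{(\log N)/d}$ occurs in convex zeroth-order optimization [15, 16]. The Euclidean regression step in Appendix B is in that tradition and uses a form of Gluskin's random-polytope estimate [17]. Section 5.2 is a geometric version of chain constructions that reveal coordinates in sequence [18].

## 8 Conclusion

For small uniform errors and budgets above a polynomial threshold, (6) is the order of stationarity that a landing map and a co-metric can guarantee. The floor $\delta_R/\eta$ is a property of the fixed-step update, and other methods using the same two maps can go below it. The exact query complexity at accuracies below $\min\{\delta_G,\delta_R/r\}$ remains open.

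## A Proof details for secant walks

We prove Lemma 2. If $\|v\|\le\epsilon/2$, (7) gives $0.99\|g\|\le0.51\epsilon$. Otherwise it gives $1.01\|g\|\ge0.49\epsilon$. Then $\|g\|\ge\epsilon/3$ and $\|v-g\|\le\|g\|/25$, which yields the bound on directions.

**Staying in the tube.** Put
$$p_j=\pi(z_j),\qquad P_j=P_{p_j},\qquad\alpha_j=\|(I-P_j)e_j\|,\qquad\beta_j=2\delta/\lambda_j+6\lambda_j\le8\kappa.$$
We show by induction that $z_j\in T_\delta$, $\alpha_j\le1/5$ and $\alpha_j\lambda_j\le r/2$. The case $j=0$ follows from (8).

Let $y_j=z_j+\lambda_je_j$. The vector $y_j-p_j$ has norm at most $2\lambda_j$ and tangential part $\lambda_jP_je_j$. Lemma 1(c) gives $\|\pi(y_j)-p_j-\lambda_jP_je_j\|\le6\lambda_j^2$. Hence
$$\operatorname{dist}(y_j,\mathcal M)\le\delta+\alpha_j\lambda_j+6\lambda_j^2\le r.$$
So (2) applies, $z_{j+1}\in T_\delta$, and
$$\Big\|\frac{z_{j+1}-z_j}{\lambda_j}-P_je_j\Big\|\le\beta_j.\tag{11}$$

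It follows that $\lambda_j/2\le\|z_{j+1}-z_j\|\le2\lambda_j$ and $\|(I-P_j)e_{j+1}\|\le2\beta_j$. Moreover $\|p_{j+1}-p_j\|\le4\lambda_j\le\beta_j$. By (F3), $\alpha_{j+1}\le3\beta_j\le1/5$, and
$$\alpha_{j+1}\lambda_{j+1}\le6\beta_j\lambda_j=12\delta+36\lambda_j^2\le48\kappa^2r.$$
This closes the induction.

**Controlling the direction.** We have $\kappa\epsilon\le\ell\le2\kappa\epsilon$. The steps shorter than $\bar\lambda$ form a geometric sequence and contribute at most $4\delta/\lambda_0\le4\kappa$ to $\sum_j2\delta/\lambda_j$. There are at most $2\kappa\epsilon/\bar\lambda$ other steps. They contribute at most $4\kappa\epsilon\delta/\bar\lambda^2\le4\kappa$, because $\delta\le\kappa^2\min\{\epsilon,r\}$. Thus $\sum_{j<J}\beta_j\le20\kappa$.

By (11), $\|e_{j+1}-e_j\|\le2(\alpha_j+\beta_j)$. Therefore
$$\Big\|\frac{z_{j+1}-z_j}{\lambda_j}-e_0\Big\|\le2\sum_{i\le j}(\alpha_i+\beta_i)\le2\alpha_0+160\kappa.$$

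**Descent.** Sum the last bound with weights $\lambda_j$. Projecting the two endpoints adds at most $2\delta\le2\kappa\ell$, so
$$\|p_J-p+\ell\hat g\|\le(\tfrac35+162\kappa)\ell\le\tfrac23\ell.$$
Lemma 1(b) now gives
$$f(p_J)-f(p)\le-\tfrac13\ell\|g\|+8\ell^2\le-(\tfrac19-16\kappa)\ell\epsilon\le-\kappa\epsilon^2/10.\qquad∎$$

## B Proof details for chart fitting

We prove Lemma 3.

**The chart.** By Weyl's inequality, $\|(I-Q)G(x)\|\le\delta_G$. Since $Q$ and $P_p$ have equal rank,
$$\|Q-P_p\|=\|(I-Q)P_p\|\le2\delta_G.$$
Let $W=\{q\in\mathcal M:\|q-p\|\le1/20\}$. For $q,q'\in W$, (F3) and (F1) give
$$\|P_q-Q\|\le\tfrac1{16},\qquad\|(I-Q)(q'-q)\|\le\tfrac18\|q'-q\|.$$

Thus $\zeta(q)=U^\top(q-x)$ is injective on $W$, with a $1.1$-Lipschitz inverse. It is a local diffeomorphism where $\|q-p\|<1/20$. We have $\|\zeta(p)\|\le\delta$, while $\|\zeta(q)\|>1/25$ when $\|q-p\|=1/20$.

Let $B\subset\mathbb R^d$ be the open ball of radius $1/25$ about $0$. The set $\zeta(W)\cap B$ is nonempty, open and closed in $B$, so it equals $B$. Hence $\psi=\zeta^{-1}:B\to\mathcal M$ is a $1.1$-Lipschitz chart.

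Let $A,A'$ be the derivatives of $\psi$ at $u,u'$, and let $q=\psi(u)$, $q'=\psi(u')$. Then $Q(A-A')=0$ and $(I-P_q)(A-A')=(P_q-P_{q'})A'$. Therefore
$$\|A-A'\|\le\tfrac1{16}\|A-A'\|+1.21\|u-u'\|.$$
So $\phi(u)=\langle\nabla f(x),\psi(u)\rangle$ has a $2$-Lipschitz gradient.

At $u=\zeta(p)$ we have $A-U=(P_p-Q)A$, so $\|A-U\|\le2.2\delta_G$. Put $w=P_p\nabla f(x)$. Then $\nabla\phi(\zeta(p))=A^\top w$ and $\|UA^\top w-w\|\le5\delta_G\|w\|$. Since $\|w-g\|\le\delta$, the vector $b=\nabla\phi(0)$ satisfies
$$\|Ub-g\|\le\|g\|/200+4\delta.\tag{12}$$
The co-metric error thus enters only as a relative error.

**Evaluating the chart inside the tube.** In (4), let $E_j=\|z_j-\psi(u_j)\|$, so $E_0\le3\delta\le r/2$. The trial point equals $q+w$, where $q=\psi(u_{j+1})$ and $w=(I-Q)(z_j-q)$. If $E_j\le r/2$, then
$$\|w\|\le E_j+\|u_{j+1}-u_j\|\le r,$$
so (2) applies. Since $Qw=0$, we have $\|P_qw\|\le\|w\|/16$. Lemma 1(c) gives
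$$E_{j+1}\le\delta+\tfrac18\big(E_j+\|u_{j+1}-u_j\|\big)\le r/2.$$
The final steps, with $u_j=u$, reduce the error to at most $\delta/2+8\delta/7$. Hence $\|\hat\psi(u)-\psi(u)\|\le2\delta$ for $u\in B$. The cost is $O(1/r+\log(r/\delta))=O(1/\delta)$ queries.

**Regression residuals.** We use concentration on the sphere [7, Theorem 5.1.4]. If $\xi$ is uniform on the unit sphere of $\mathbb R^k$ and $F$ is $1$-Lipschitz, then
$$\mathbb P(|F(\xi)-\mathbb EF(\xi)|>\lambda)\le2e^{-ck\lambda^2}.\tag{13}$$

The remainder
$$\omega(\xi)=\frac{\phi(t\xi)-\phi(-t\xi)}{2t}-\langle b,\xi\rangle$$
is odd and $2t$-Lipschitz on the unit ball. If $s=1$, then $|\omega|\le2ts$ everywhere. If $s<1$, then (13) and a union bound give $\max_i|\omega(\xi_i)|\le Kts$, except with probability $m^{-2}/2$. The evaluation error in $Z_i$ is always at most $2\delta/t=2ts$. With probability at least $1-m^{-2}/2$, we therefore have
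$$\max_i|Z_i-\langle b,\xi_i\rangle|\le Kts.\tag{14}$$

**The directions detect every error vector.** For a unit vector $w$ and $0<\sigma\le1/4$,
$$\mathbb P(\langle w,\xi_1\rangle\ge\sigma)\ge\tfrac\sigma2e^{-4d\sigma^2}.$$
For $d\le2$ the left side is at least $1/3$. For $d\ge3$, integrate the marginal density $c_d(1-z^2)^{(d-3)/2}$, where $c_d\ge1/2$, over $[\sigma,2\sigma]$.

At $\sigma=s/4$ this probability is at least $m^{-1/4}/(8\sqrt d)$. The sphere has an $s/8$-net with at most $(1+16/s)^d\le(17\sqrt d)^d$ points. The probability that some net point $w$ has $\max_i\langle w,\xi_i\rangle<s/4$ is at most
$$\exp\Big(d\log(17\sqrt d)-\frac{m^{3/4}}{8\sqrt d}\Big)\le\frac1{2m^2},$$
since $m\ge Kd^3$. Outside this event, $\max_i\langle w,\xi_i\rangle\ge s\|w\|/8$ for every $w\in\mathbb R^d$.

By (14) and the minimality in (5), $\max_i|\langle\hat b-b,\xi_i\rangle|\le2Kts$. Thus $\|\hat b-b\|\le16Kt$. Combining this with (12) and $\delta\le t$ proves the lemma. ∎
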